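# THE ORDER OF A POLYNOMIAL MINIMUM WITH A ONE-DIMENSIONAL HESSIAN KERNEL CAN EXCEED THE SUM-OF-SQUARES BOUND EXPONENTIALLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a polynomial $f$ of even degree $d\ge4$ in $n$ variables have a strict local minimum at $x^*$, and let the kernel of its Hessian matrix there be one-dimensional. We ask how large the order of growth of $f$ at $x^*$ can be. If $f-f(x^*)$ is a sum of squares of polynomials, the largest order is $2(d/2)^n$. For every $n$ and every $d$ divisible by four, we construct an explicit polynomial whose unique global minimum has a one-dimensional kernel and order $2(d/2)^n(5/4)^{\lfloor n/3\rfloor}$. The construction iterates a nonnegative quartic block that multiplies the order by ten at the cost of three variables. For quartics the resulting order is the largest possible when $n\le3$. The exact growth rate in $n$ remains open.

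**1. Introduction.** Among degenerate problems of unconstrained optimization, those with a one-dimensional Hessian kernel are regarded as the most tractable. Near the minimum point the objective function has a single curved ravine [3], and it grows quadratically across this ravine. Zadachyn and Bebiya [1] use this structure to reduce a step of their fourth-order combined method to one cubic equation.

At the minimum point, the leading coefficient of that equation is proportional to the fourth derivative of the function along the floor of the ravine. This coefficient can vanish even for a quartic polynomial with a strict minimum. The floor then grows with some order $p>4$. The higher-order sufficient conditions of [1, 2] apply to a polynomial of degree $d$ only if $p\le d$. This raises a question: *how large can $p$ be when there is only one degenerate direction?*

Gwoździewicz [4] proved that the order of any isolated minimum is at most $(d-1)^n+1$. The standard example in the other direction (see Kollár [5]) is the chain

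$$\sum_{l=1}^{n-1}\big(x_{l+1}-x_l^{d/2}\big)^2+x_n^d,\qquad p=2(d/2)^n. \tag{1}$$

It has a one-dimensional kernel. Like the four test functions listed with such a kernel in [1], it is a sum of squares, and within that class it is optimal (Theorem 2.1).

In singularity theory the minima in question are points of type $A_{p-1}$. The degree needed to realize such points is studied in [6]. The chain has been improved for plane curves of large degree by Gusein-Zade and Nekhoroshev [7] and by Orevkov [8]. Kato and Naruki [9] found a quartic surface with an $A_{19}$ point. These examples have fixed dimension, and attaching a chain to them improves (1) by a factor independent of $n$. We know of no earlier construction with a one-dimensional kernel that improves the base $d/2$ for an even $d\ge 4$.

Our main result (Theorem 4.1) gives, for every $d$ divisible by four, a minimum with a one-dimensional kernel and order

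$$p=2(d/2)^n(5/4)^{\lfloor n/3\rfloor}. \tag{2}$$

For quartics the base rises from $2$ to $10^{1/3}>2.15$.

The number ten has a classical origin. A nonnegative quartic in three variables can have ten isolated zeros [10], and such quartics are related to Cayley's symmetroids [11]. We use a quaternionic determinant in four variables that is singular along a curve having contact of order ten with a hyperplane. Its section by that hyperplane is a quartic surface with an $A_{19}$ point, whose existence is due to [9]. The new ingredient is the nonnegative extension in a fourth variable, which allows the gain to be repeated for every three variables.

Section 2 defines the order and derives upper bounds by standard arguments. The quartic block is built in Section 3 and iterated in Section 4. Section 5 shows how the order governs the second-order combined method of [1] with fixed step sizes.

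**2. Order of a degenerate minimum.** Let $x^*$ be a strict local minimum point of a real analytic function $f$, with $\dim\operatorname{Ker}f^{(2)}(x^*)=1$. We normalize so that $x^*=0$ and $f(0)=0$. We choose orthogonal coordinates $x=(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$ in which the kernel is the $t$-axis. The notation $F\asymp G$ means that $C^{-1}G\le F\le CG$ near the origin for some $C>0$.

The *order* of the minimum is the least $p$ such that $f(x)\ge C\|x\|^p$ near the origin for some $C>0$. Let $p_{\max}(n,d)$ be the largest order of such a minimum among polynomials of degree at most $d$ in $n$ variables.

**Lemma 2.1.** *There are an analytic map $h(t)=O(t^2)$ and an even integer $p\ge4$ such that*

$$f(t,\xi)\asymp\|\xi-h(t)\|^2+t^p. \tag{3}$$

*Conversely, if an analytic function satisfies* (3) *with such $h$ and $p$, then it has a strict local minimum of order $p$ at the origin, and the kernel of its Hessian is the $t$-axis.*

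**Proof.** We have $f^{(2)}(0)=\operatorname{diag}(0,A)$ with $A$ positive definite. By the implicit function theorem, the equation $\partial f/\partial\xi=0$ has an analytic solution $\xi=h(t)=O(t^2)$. Since the minimum is strict and degenerate,

$$g(t):=f(t,h(t))=\gamma t^p+O(|t|^{p+1}),\qquad\gamma>0, \tag{4}$$

with $p\ge4$ even. Taylor's formula in $\xi$ gives $f-g\asymp\|\xi-h(t)\|^2$, and (3) follows.

Conversely, replace $x$ by $\lambda x$ in (3), divide by $\lambda^2$ and let $\lambda\to0$. This shows that the quadratic part of $f$ is comparable to $\|\xi\|^2$. Since $\|x\|\asymp|t|+\|\xi-h(t)\|$, we have $f(x)\ge C\|x\|^p$. The curve $\xi=h(t)$ shows that no smaller exponent works. ∎

If the sufficient conditions of [1, Theorem 2.2] hold with some exponent, then the derivative of that order is nonzero at $x^*$, and the order of the minimum is at most that exponent. Thus, for polynomials of degree $d$, they cover only minima of order at most $d$.

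**2.1. Convex functions and sums of squares.** For two familiar classes the largest order is easy to find.

**Theorem 2.1.** *Let $d\ge4$ be even. Let $f$ be a polynomial of degree at most $d$, normalized as above, with a minimum of order $p$.*

(a) *If $f$ is convex near the origin, then $p\le d$.*

(b) *If $f$ is a sum of squares of real polynomials, then $p\le2(d/2)^n$.*

*Both bounds are attained.*

**Proof.** (a) Convexity gives $f(t/2,h(t)/2)\le g(t)/2$. By (3), $h(t)/2-h(t/2)=O(|t|^{p/2})$. The coefficient of $t^l$ on the left is that of $h$ multiplied by $2^{-1}-2^{-l}$, which is nonzero for $l\ge2$. Hence $h(t)=O(|t|^{p/2})$ and $f(t,0)\asymp t^p$, so $p\le d$. Equality holds for $t^d+\|\xi\|^2$.

(b) Write $f=\sum r_l^2$. Then $\deg r_l\le d/2$ and $r_l(0)=0$. The Hessian has rank $n-1$, so we may assume that $r_1,\dots,r_{n-1}$ have independent gradients at the origin. They define a smooth curve $\Gamma$. Because the minimum is strict, another polynomial, say $r_n$, vanishes on $\Gamma$ to a finite order $\nu$. Near the origin,

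$$f(x)\ge C\operatorname{dist}(x,\Gamma)^2+r_n(x)^2\ge C'\|x\|^{2\nu}.$$

The number $\nu$ is the multiplicity of the origin as an isolated complex solution of $r_1=\dots=r_n=0$. Bézout's inequality [16, Section 12.3] gives $\nu\le(d/2)^n$. Equality holds for (1). ∎

**2.2. A general upper bound.** The next bound is a version of the spectral bounds that go back to Varchenko [12]. We include its derivation because other critical points of $f$ need not be isolated. It is not used in the construction.

Let $B(n,d)$ be the coefficient of $X^{\lceil n/2\rceil d-n-1}$ in $(1+X+\dots+X^{d-2})^{n+1}$.

**Theorem 2.2.** *Let $n\ge2$ and $d\ge4$. Then $p_{\max}(n,d)\le B(n,d)+1$ for odd $n$, and $p_{\max}(n,d)\le2B(n,d)+2$ for even $n$.*

**Proof.** We use three facts from Hodge theory.

(i) Consider a projective family over a disc that is smooth over the punctured disc. Its complex of nearby cycles underlies, up to a shift, a mixed Hodge module. This module splits as $\psi_1\oplus\psi_{\ne1}$ according to the eigenvalues of the monodromy. Its hypercohomology is the limit mixed Hodge structure, whose Hodge filtration has the same graded dimensions as that of a smooth fibre [14].

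(ii) At an isolated critical point where the total space is smooth of dimension $n$, the stalk of $\psi_{\ne1}$ is the corresponding part of $H^{n-1}$ of the Milnor fibre. The dimension of its graded piece $\mathrm{Gr}_F^{n-1-l}$ is the number of spectral numbers in $(l,l+1)$. For $t^p+\sum\xi_l^2$, the spectral numbers are $(n-1)/2+\nu/p$ with $1\le\nu<p$ [13].

(iii) For a smooth hypersurface of degree $d$ in $\mathbb{CP}^n$, the primitive Hodge number $h^{n-1-l,l}$ is the coefficient of $X^{(l+1)d-n-1}$ in $(1+X+\dots+X^{d-2})^{n+1}$ [15].

Let $F$ be the homogenization of $f$ in degree $d$, and consider the family $F=\lambda(x_0^d+\dots+x_n^d)$. Its fibres are smooth for small $\lambda\ne0$. Near the minimum point the total space is smooth, and $\lambda=f/(1+x_1^d+\dots+x_n^d)$. By Lemma 2.1 and the Morse lemma with parameters, this germ is analytically equivalent to $t^p+\sum\xi_l^2$.

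The minimum point is therefore isolated in the support of $\psi_{\ne1}$. Its stalk is a direct summand of the part of the limit cohomology with eigenvalues different from $1$. Powers of the hyperplane class are invariant under the monodromy, so this summand lies in the primitive cohomology.

Take $l=\lceil n/2\rceil-1$. The interval $(l,l+1)$ contains $p-1$ spectral numbers if $n$ is odd, and $p/2-1$ if $n$ is even. By (i)–(iii), this count is at most $B(n,d)$. ∎

For fixed $d$, the local limit theorem gives $B(n,d)=O\big((d-1)^n/\sqrt n\big)$.

**3. A quartic block with contact of order ten.** Write the quaternions as $\mathbb H=\mathbb C\oplus\mathbb Cj$, where $j^2=-1$ and $jz=\bar zj$ for $z\in\mathbb C$. Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product, and let $\mathbb H_0=\mathbb Ri\oplus\mathbb Cj$ be the space of purely imaginary quaternions. For $a,c\in\mathbb H_0$ and $q\in\mathbb H$,

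$$qc\bar q\in\mathbb H_0,\qquad|qc\bar q|=|q|^2|c|,\qquad\langle a,qc\bar q\rangle=\langle\bar qaq,c\rangle. \tag{5}$$

For $t,w\in\mathbb R$ and $z=z_1+iz_2\in\mathbb C$, put

$$a=wi+\bar zj,\qquad q=t+(1+i)zj,$$

$$c=(2t-16z_1+24z_2)\,i+\big(1+4it+(4+10i)z\big)j,$$

and define

$$\Phi(t,z,w)=|a|^2|c|^2-2\langle a,qc\bar q\rangle+|q|^4. \tag{6}$$

This is the Study determinant of the matrix $\begin{pmatrix}a&q\\-\bar q&c\end{pmatrix}$. It is a quartic polynomial in $t,z_1,z_2,w$ with integer coefficients, and its terms of lowest degree are $|z|^2+w^2$. By (5),

$$|c|^2\Phi=\big||c|^2a-qc\bar q\big|^2,\qquad|a|^2\Phi=\big||a|^2c-\bar qaq\big|^2. \tag{7}$$

In particular, $\Phi\ge0$ everywhere.

**3.1. The section $w=0$.** Let $w=0$ and $z\ne0$. Direct multiplication gives

$$\bar qaq=2t\operatorname{Im}\big((1+i)z^2\big)\,i+\big(t^2\bar z+2iz^3\big)j.$$

Put $\tilde c=\bar qaq/|a|^2$. Then $c-\tilde c=R_1i+R_2j$, where

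$$R_1=2t-16z_1+24z_2-2t\operatorname{Im}\frac{(1+i)z}{\bar z},\qquad R_2=1+4it+(4+10i)z-\frac{t^2}{z}-\frac{2iz^2}{\bar z}.$$

The second identity in (7) becomes

$$\Phi(t,z,0)=|z|^2\big(R_1^2+|R_2|^2\big). \tag{8}$$

If $z_1\ne0$, put $s=z_2/z_1$ and $K(s)=2+s+4s^2+s^3$. We have

$$\operatorname{Im}\frac{(1+i)z}{\bar z}=\frac{1+2s-s^2}{1+s^2},\qquad\operatorname{Re}\frac{z^2}{\bar z}=\frac{z_1(1-3s^2)}{1+s^2},$$

and therefore

$$R_1=-\frac{4ts(1-s)}{1+s^2}-8z_1(2-3s),\qquad\operatorname{Im}R_2=4t+\frac{t^2s}{z_1(1+s^2)}+\frac{4z_1K(s)}{1+s^2}. \tag{9}$$

If also $t\ne0$, put $u=2z_1(1+s^2)/t\ne0$. Then

$$R_1=-\frac{4t}{1+s^2}\,U(s,u),\qquad\operatorname{Im}R_2=\frac{2t}{u}\,V(s,u), \tag{10}$$

where

$$U=s(1-s)+(2-3s)u,\qquad V=s+2u+\frac{K(s)\,u^2}{(1+s^2)^2}.$$

The equation $U=0$ holds exactly when $s\ne2/3$ and $u=u_0(s):=-s(1-s)/(2-3s)$.

The coefficients of $q$ and $c$ were chosen to produce the following cancellation:

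$$(1-s)^2K(s)=2-3s+4s^2-6s^3+2s^4+s^5,$$

$$(2-3s)(1+s^2)^2=2-3s+4s^2-6s^3+2s^4-3s^5.$$

Since $s+2u_0(s)=-s^2/(2-3s)$, it follows that

$$V(s,u_0(s))=\frac{4s^7}{(2-3s)^2(1+s^2)^2}. \tag{11}$$

**Lemma 3.1.** *The polynomial $\Phi(t,z,0)$ and its homogeneous part of degree four are both positive for $(t,z)\ne0$.*

**Proof.** For $z=0$ both equal $t^4$. Let $z\ne0$. We show that $R_1$ and $\operatorname{Im}R_2$ cannot vanish together.

If $z_1=0$, then $R_1=4(t+6z_2)$ and $\operatorname{Im}R_2=(t+2z_2)^2/z_2$. These have no common zero with $z_2\ne0$.

If $z_1\ne0$ and $t=0$, then $R_1=0$ forces $s=2/3$ by (9). Since $K(2/3)>0$, we get $\operatorname{Im}R_2\ne0$.

If $tz_1\ne0$, a common zero has $u=u_0(s)$ by (10) and $s=0$ by (11). Then $u=0$, a contradiction.

By (8), $\Phi(t,z,0)>0$. The part of degree four is obtained from (6) by deleting the constant term $j$ of $c$. This changes neither $R_1$ nor $\operatorname{Im}R_2$, so the same proof applies to it. ∎

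**3.2. The curve of zeros.** The next lemma is the property that makes iteration possible.

**Lemma 3.2.** *There are real analytic maps $Z(t)=O(t^2)$ and $W(t)=-4^8t^{10}+O(|t|^{11})$ such that*

$$\Phi(t,z,w)\asymp|z-Z(t)|^2+(w-W(t))^2. \tag{12}$$

**Proof.** At the origin $c=j$. Nearby, (7) gives $\Phi=|c|^2|\Psi|^2$, where

$$\Psi=a-qc\bar q/|c|^2\in\mathbb H_0.$$

The linear part of $\Psi$ is $a=wi+\bar zj$. By the implicit function theorem, the zeros of $\Psi$ form an analytic curve $z=Z(t)$, $w=W(t)$, with $Z,W=O(t^2)$. Moreover, as $(t,z,w)\to0$,

$$\Psi=(w-W(t))\,i+\overline{(z-Z(t))}\,j+o\big(|w-W(t)|+|z-Z(t)|\big). \tag{13}$$

This proves (12). To find the leading term of $W$, we evaluate $\Psi$ on an arc in the hyperplane $w=0$.

After the substitution $z=t^2v$, the equation $R_2=0$ becomes

$$1+4it+(4+10i)t^2v-\frac1v-\frac{2it^2v^2}{\bar v}=0.$$

The real implicit function theorem at $(t,v)=(0,1)$ gives a solution $v=1-4it+O(t^2)$. Along the corresponding arc, $s=-4t+O(t^2)$ and $u=2t+O(t^2)$. By (10), $V(s,u)=0$ on the arc.

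Now $\partial V/\partial u=2$ at the origin, and $V(s,u_0(s))=s^7(1+o(1))$ by (11). The mean value theorem gives $u-u_0(s)=-\tfrac12s^7(1+o(1))$. Hence

$$U=(2-3s)(u-u_0(s))=-s^7(1+o(1)),\qquad R_1=-4^8t^8(1+o(1)).$$

On the arc we have $c=\tilde c+R_1i$. The definition of $\tilde c$ gives $q\tilde c\bar q/|\tilde c|^2=a$, so

$$\Psi=q\left(\frac{\tilde c}{|\tilde c|^2}-\frac{c}{|c|^2}\right)\bar q.$$

Both $c$ and $\tilde c$ tend to $j$. The derivative of the map $c\mapsto c/|c|^2$ at $j$ in the direction $i$ equals $i$. Finally, $q=t+O(t^2)$. Thus, along the arc,

$$\Psi=-t^2R_1\,(i+o(1))=4^8t^{10}(i+o(1)).$$

By (13), $|W(t)|+|z-Z(t)|=O(t^{10})$ there. Comparing the coefficients of $i$ in (13) gives $W(t)=-4^8t^{10}+o(t^{10})$. Since $W$ is analytic, the assertion follows. ∎

**4. Minima of high order.** Call a polynomial $f(t,\xi)$ with integer coefficients *admissible of order $p$* if it satisfies the following conditions:

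- relation (3) holds with an analytic $h=O(t^2)$ and an even $p\ge4$;
- the quadratic part of $f$ is $\|\xi\|^2$;
- both $f$ and its homogeneous part of highest degree are positive outside the origin.

The quartics

$$t^4,\qquad(\xi-t^2)^2+\xi^4,\qquad\Phi(t,z,0) \tag{14}$$

in one, two and three variables are admissible of orders $4$, $8$ and $20$. For the last one this follows from Lemmas 3.1 and 3.2.

**Lemma 4.1.** *If $f$ is an admissible quartic of order $p$ in $n$ variables, then*

$$\hat f(t,z,w,\xi)=\Phi(t,z,w)+f(w,\xi)$$

*is an admissible quartic of order $10p$ in $n+3$ variables.*

**Proof.** By (3) and (12),

$$\hat f\asymp|z-Z(t)|^2+(w-W(t))^2+\|\xi-h(w)\|^2+w^p.$$

The differences $h(w)-h(W(t))$ and $w^{p/2}-W(t)^{p/2}$ are $O(|w-W(t)|)$. Therefore

$$\hat f\asymp|z-Z(t)|^2+(w-W(t))^2+\|\xi-h(W(t))\|^2+W(t)^p.$$

Since $W(t)^p\asymp t^{10p}$, this is (3) with exponent $10p$. The quadratic part of $\hat f$ is $|z|^2+w^2+\|\xi\|^2$.

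Both summands of $\hat f$ are nonnegative. If $\hat f=0$, the second summand forces $w=0$ and $\xi=0$. Lemma 3.1 then gives $t=0$ and $z=0$. The same argument applies to the parts of degree four, which are also nonnegative. ∎

**Lemma 4.2.** *If $f$ is admissible of degree $d$ and order $p$ in $n$ variables, and $m\ge2$ is an integer, then*

$$f_m(x)=f\big(x_n^m,\;x_2-x_1^m,\;\dots,\;x_n-x_{n-1}^m\big)$$

*is admissible of degree $md$ and order $m^np$, with $x_1$ in the role of $t$.*

**Proof.** The case $n=1$ is immediate, so let $n\ge2$. The substituted map and its part of degree $m$ vanish only at the origin. This gives the degree and both positivity conditions. The quadratic part of $f_m$ is $x_2^2+\dots+x_n^2$.

By (3), $f_m\asymp\|e(x)\|^2+x_n^{mp}$, where

$$e(x)=(x_{l+1}-x_l^m)_{l=1}^{n-1}-h(x_n^m).$$

The linear part of $e$ is $(x_2,\dots,x_n)$. Its zeros therefore form an analytic curve $x_l=\chi_l(x_1)=O(x_1^2)$, $2\le l\le n$. As in Lemma 4.1,

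$$f_m\asymp\sum_{l=2}^n\big(x_l-\chi_l(x_1)\big)^2+\chi_n(x_1)^{mp}.$$

Put $\chi_1=x_1$. The equations of the curve give $\chi_{l+1}=\chi_l^m+O(\chi_n^{2m})$. By induction, $\chi_l=x_1^{m^{l-1}}+O(\chi_n^{2m})$. Taking $l=n$, we obtain $\chi_n=x_1^{m^{n-1}}(1+o(1))$. Hence $\chi_n^{mp}\asymp x_1^{m^np}$. ∎

**Theorem 4.1.** *Let $n\ge1$, and let $d$ be a positive multiple of four. There is a coercive polynomial of degree $d$ in $n$ variables, with integer coefficients, whose only global minimum point is the origin. Its Hessian there is $\operatorname{diag}(0,2,\dots,2)$, and the order of the minimum is exactly*

$$2(d/2)^n(5/4)^{\lfloor n/3\rfloor}.$$

**Proof.** For $n=1,2,3$, the quartics (14) have order $2^{n+1}(5/4)^{\lfloor n/3\rfloor}$. This expression is multiplied by ten when $n$ increases by three. Lemma 4.1 therefore gives an admissible quartic of this order for every $n$. For $d>4$, apply Lemma 4.2 with $m=d/4$. The stated properties follow from admissibility and Lemma 2.1. ∎

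For $n=3N$ and $d=4$, the polynomial is

$$\Phi(t_1,z^{(1)},0)+\Phi(t_2,z^{(2)},t_1)+\dots+\Phi(t_N,z^{(N)},t_{N-1}).$$

Its order is $2\cdot10^N$, compared with $2\cdot8^N$ for the chain (1). Its coefficients are bounded independently of $N$.

**Corollary 4.1.** *The values of $p_{\max}(n,4)$ for $n=1,2,3$ are $4$, $8$ and $20$. If $d$ is a positive multiple of four, or if $d$ is even and $d\ge30$, then the ratio of $p_{\max}(n,d)$ to the sum-of-squares bound $2(d/2)^n$ grows exponentially in $n$.*

**Proof.** The case $n=1$ of the first assertion is clear. For $n=2,3$, combine Theorems 2.2 and 4.1 with $B(2,4)=3$ and $B(3,4)=19$.

The second assertion follows from Theorem 4.1 when $4\mid d$. For $d\equiv2\pmod4$, apply that theorem in degree $d-2$ and note that $\tfrac54(1-2/d)^3>1$ for $d\ge30$. ∎

Table 1 compares the bounds for quartics.

*Table 1. Orders of quartic minima with a one-dimensional Hessian kernel*

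| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Largest order for convex functions | 4 | 4 | 4 | 4 | 4 |
| Largest order for sums of squares | 8 | 16 | 32 | 64 | 128 |
| Order in Theorem 4.1 | 8 | 20 | 40 | 80 | 200 |
| Upper bound of Theorem 2.2 | 8 | 20 | 62 | 142 | 534 |
| Upper bound $3^n+1$ of [4] | 10 | 28 | 82 | 244 | 730 |

By the Morse lemma with parameters, Theorem 4.1 also gives, for $4\mid d$, a hypersurface of degree $d$ in $\mathbb{CP}^n$ with a singular point of type $A_{p-1}$, where $p$ is the number (2).

**5. Convergence rate of the combined method.** With fixed step sizes, the second-order combined method of [1] takes the form

$$x^{(k+1)}=x^{(k)}-\big(H_{k\varepsilon}^++\alpha P_k\big)f^{(1)}(x^{(k)}),\qquad\alpha>0. \tag{15}$$

Here $H_{k\varepsilon}$ is the part of the spectral decomposition of $f^{(2)}(x^{(k)})$ with eigenvalues exceeding $\varepsilon$ in absolute value. The matrix $H_{k\varepsilon}^+$ is its pseudoinverse, and $P_k$ is the orthogonal projector onto its kernel.

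Sublinear convergence is obtained in [1, Theorem 2.4] for a zero Hessian and a minimum of order four. For a one-dimensional kernel, a standard invariant-region argument gives the exact rate.

**Theorem 5.1.** *Let $f$ be as in Section 2, with $p$ and $\gamma$ given by* (4). *Let $\varepsilon>0$ be smaller than every positive eigenvalue of $f^{(2)}(0)$. There is an open set of initial points, with the origin in its closure, for which the iterates* (15) *satisfy*

$$\|x^{(k)}\|=(1+o(1))\big(\alpha\gamma p(p-2)k\big)^{-1/(p-2)}.$$

**Proof.** Take $h$, $g$ and $A$ from the proof of Lemma 2.1, and put $e=\xi-h(t)$. As $x\to0$, the matrix in (15) tends to $\operatorname{diag}(\alpha,A^{-1})$, and

$$f^{(1)}(x)=(g'(t),Ae)+o(\|e\|).$$

Since $h'(0)=0$, the next iterate satisfies

$$t_+=t-\alpha g'(t)+o\big(|g'(t)|+\|e\|\big),\qquad e_+=o\big(|g'(t)|+\|e\|\big).$$

Consider the open set $\Omega=\{0<|t|<\delta,\ \|e\|<|g'(t)|\}$. On $\Omega$,

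$$t_+=t-\alpha\gamma p\,t^{p-1}(1+o(1)),\qquad e_+=o(|g'(t_+)|).$$

Thus $\Omega$ is invariant for small $\delta$, and

$$t_+^{2-p}-t^{2-p}=\alpha\gamma p(p-2)+o(1).$$

These increments are bounded below by a positive constant, so the iterates tend to the origin. Summing the increments and using $\|x\|=|t|(1+o(1))$ on $\Omega$ completes the proof. ∎

For example, in nine variables the exponent $1/(p-2)$ is at least $1/1022$ for every quartic sum of squares covered by Theorem 2.1. For the quartic of Theorem 4.1 it equals $1/1998$.

**6. Conclusion.** Sums of squares do not give the worst case for polynomial minima with one degenerate direction. In every degree divisible by four, the order can exceed their bound by the factor $(5/4)^{\lfloor n/3\rfloor}$. This happens even when the global minimum is unique and all nonzero eigenvalues of the Hessian are equal.

The exact value of $p_{\max}(n,4)$ is determined here only for $n\le3$. In general it lies between constant multiples of $10^{n/3}$ and $3^n/\sqrt n$. We also leave open whether the sum-of-squares bound can be exceeded exponentially in degrees $6$, $10$, $14$, $18$, $22$ and $26$.
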